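\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage[sort&compress,square,numbers]{natbib}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{framed}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\ZZ}{\mathsf{Z}}
\newcommand{\sh}[1]{\langle #1\rangle}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Hub}{\operatorname{Hub}}
\newcommand{\NP}{\textup{\textsf{NP}}}
\newcommand{\FPT}{\textup{\textsf{FPT}}}
\newcommand{\shP}{\textup{$\sharp$\textsf{P}}}
\newcommand{\shW}{\textup{$\sharp$\textsf{W}[1]}}

\title{Graph Constrained Determinantal Point Processes\\ are (Almost) Always Hard to Evaluate}
\author{Claude}
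\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study determinantal point processes (DPPs) on the edges of a graph, where the chosen edges must form a graph with a prescribed property.
We give an explicit dichotomy for the normalizing constant that covers \emph{every} polynomial-time decidable property of the graph formed by the chosen edges.
If the property depends only on the number of edges and on the degrees and mutual adjacencies of a bounded number of dominant vertices, the constant is computable in polynomial time.
For every other property it is \shW-hard.
The dichotomy extends to uniform hypergraphs and has a version for arbitrary weights.
For properties closed under subgraphs, the hard cases are \shP-hard.
If such a property is also closed under disjoint unions, there is an FPRAS when it defines a matroid, and approximation is \NP-hard otherwise.
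\end{abstract}

\section{Introduction}

A \emph{determinantal point process (DPP)}~\cite{macchi1975} on a finite set $E$ is specified by a positive semi-definite matrix $\mat{A}\in\mathbb{Q}^{E\times E}$.
It selects $S\subseteq E$ with probability proportional to the principal minor $\det(\mat{A}_S)$, and so favors sets of dissimilar items.
Exact inference with DPPs rests on the identity
\begin{align}
\label{eq:gen}
\det(\mat{I}+\mat{Y}\mat{A})=\sum_{S\subseteq E}\det(\mat{A}_S)\prod_{e\in S}y_e,
\qquad \mat{Y}=\operatorname{diag}(y_e)_{e\in E},
\end{align}
which gives the \emph{normalizing constant} at $\mat{Y}=\mat{I}$.

Kulesza and Taskar~\cite[Section 7.3]{kulesza2012} asked whether inference stays tractable under constraints on $S$, for instance when the items are the edges of a graph and $S$ must be a matching.
The answer is positive for cardinality constraints~\cite{kulesza2011}.
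Celis et al.~\cite{celis2017} showed, by interpolating~\eqref{eq:gen}, that it is also positive for unary budgets and for quotas on a constant number of parts.
Matsuoka and Ohsaka~\cite{matsuoka2021} took up constraints that come from a graph.
They proved that the normalizing constant is \shP-hard for spanning trees and for forests, and that approximating it is at least as hard as approximating the mixed discriminant.
Chen and Liu~\cite{chen2026} have since found a fully polynomial-time randomized approximation scheme (FPRAS) for the mixed discriminant and for DPPs constrained by any matroid.

These results concern particular constraints. Here we consider all graph properties at once.
Hypergraphs need no extra work, so we fix an integer $d\ge2$ throughout; graphs are the case $d=2$.
A \emph{$d$-graph} $H$ is a finite set of $d$-element sets, called edges.
Its vertex set $V(H)$ is the union of its edges, and $|H|$ is the number of edges.
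A \emph{weight} is an isomorphism-invariant function $\Phi$ from $d$-graphs to $\mathbb{Q}$.
A \emph{property} is a weight with values in $\{0,1\}$, and its \emph{members} are the $d$-graphs of weight $1$.
Given a $d$-graph $G$ and a positive semi-definite matrix $\mat{A}$ indexed by its edges, we wish to compute
\begin{align*}
\ZZ_\Phi(\mat{A},G)=\sum_{S\subseteq G}\Phi(S)\det(\mat{A}_S)
\quad\text{and}\quad
\ZZ^{(k)}_\Phi(\mat{A},G)=\sum_{S\subseteq G,\ |S|=k}\Phi(S)\det(\mat{A}_S).
\end{align*}
The second quantity is the coefficient of $x^k$ in $\ZZ_\Phi(x\mat{A},G)$, so it reduces to the first by interpolation.
We call $\ZZ_\Phi$ \emph{\shW-hard} if computing $\ZZ_\Phi^{(k)}$ with parameter $k$ is \shW-hard~\cite{flum2004}.
Unless $\FPT=\shW$, this rules out polynomial time for $\ZZ_\Phi$, and even time $f(k)\cdot\mathrm{poly}$ for $\ZZ^{(k)}_\Phi$ with $f$ computable.
All reductions between counting problems are Turing reductions.

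\subsection{Our Contributions}

\paragraph{A Dichotomy for All Properties.}
A vertex of degree one is a \emph{leaf}. The other vertices of $H$ are \emph{inner}, and they form the set $\In(H)$.
To \emph{shatter} a vertex is to replace it, in each edge containing it, by a new leaf.
We write $H\sh{X}$ for the result of shattering all vertices outside $X$.

The \emph{$X$-classes} of $H$ are the nonempty sets $\{e\in H\mid e\cap X=T\}$ with $T\subseteq X$.
Their sizes, as a function of $T$, determine $H\sh{X}$ up to isomorphism.
For a graph, $H\sh{X}$ thus retains only the number of edges, the degrees of the vertices in $X$, and the adjacencies within $X$.

\begin{definition}
Let $c$ be a positive integer.
A vertex $v\notin X$ is \emph{$c$-heavy over $X$} if it lies in at least a $1/c$ fraction of the edges of some $X$-class.
A \emph{$c$-chain} is a sequence $v_1,\dots,v_j$ with $j\le c$ in which each $v_i$ is $c$-heavy over $\{v_1,\dots,v_{i-1}\}$.
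Let $\Hub_c(H)$ be the set of vertices that occur in a $c$-chain of $H$.
A property $\Phi$ is a \emph{hub property} if, for some $c$, the value $\Phi(H)$ depends only on the isomorphism type of $H\sh{\Hub_c(H)}$.
\end{definition}

A chain defines at most $2^c$ classes, and each class makes at most $dc$ vertices heavy.
Hence the number of $c$-chains, and with it $|\Hub_c(H)|$, is at most
\begin{align}
\label{eq:M}
M_c=\sum_{j=0}^{c}(2^cdc)^j,
\end{align}
whatever the size of $H$. Our main result is as follows.

\begin{theorem}
\label{thm:main}
Let $\Phi$ be a polynomial-time decidable property of $d$-graphs.
If $\Phi$ is a hub property, then $\ZZ_\Phi$ is computable in polynomial time.
Otherwise, $\ZZ_\Phi$ is \shW-hard.
\end{theorem}

Every condition on $|H|$ is a hub property, and so is ``some vertex meets at least a tenth of the edges.''
Having a vertex cover of size at most a constant $\tau$ is another example: choosing greedily from such a cover yields a $\tau$-chain that meets every edge, and shattering never decreases the vertex cover number.
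On the other hand, a $k$-edge graph of maximum degree below $k/c$ has no hubs.
A tractable property therefore cannot tell any such graph from a matching with $k$ edges.
In particular, connected graphs, trees, paths, cycles and cliques all give hard constraints.

\paragraph{Arbitrary Weights and the Width.}
Theorem~\ref{thm:main} combines an algebraic dichotomy with a structure theorem. Both use the following invariant.

\begin{definition}
For a weight $\Phi$, put
\begin{align*}
\Delta(H)=\sum_{U\subseteq\In(H)}(-1)^{|\In(H)\setminus U|}\,\Phi(H\sh{U}).
\end{align*}
The \emph{width} of $\Phi$ is the supremum of $|\In(H)|$ over all $H$ with $\Delta(H)\ne0$, and is $0$ if there is no such $H$.
\end{definition}

Shattering a leaf changes nothing. Inclusion--exclusion therefore gives, for every $X\subseteq V(H)$,
\begin{align}
\label{eq:inv}
\Phi(H\sh{X})=\sum_{U\subseteq X\cap\In(H)}\Delta(H\sh{U}).
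\end{align}
Thus the width is at most $w$ if and only if, for every $H$, the map $X\mapsto\Phi(H\sh{X})$ is a polynomial of degree at most $w$ in the indicator vector of $X$.

\begin{theorem}
\label{thm:width}
Let $\Phi$ be a polynomial-time computable weight.
If $\Phi$ has finite width, then $\ZZ_\Phi$ is computable in polynomial time.
Otherwise, $\ZZ_\Phi$ is \shW-hard, even for $(0,1)$-matrices $\mat{A}$.
\end{theorem}

\begin{theorem}
\label{thm:hub}
A property has finite width if and only if it is a hub property.
More precisely, a property of width at most $w\ge1$ satisfies $\Phi(H)=\Phi(H\sh{\Hub_c(H)})$ for all $H$, where $c=w(2w+1)$.
\end{theorem}

These two theorems are proved in Sections~\ref{sec:width} and~\ref{sec:hub}, and Theorem~\ref{thm:main} follows at once.

Our algorithm only interpolates~\eqref{eq:gen}.
So, unless $\FPT=\shW$, the method of Celis et al.\ reaches every tractable weight.
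The reach of that method can also be determined without any complexity assumption.
Let $K_n$ be the complete $d$-graph on $n$ vertices.
Let $R_\Phi(n)$ be the least $R$ for which there are complex numbers $a_j$ and complex diagonal matrices $\mat{Y}_j$ with
\begin{align*}
\ZZ_\Phi(\mat{A},K_n)=\sum_{j=1}^{R}a_j\det(\mat{I}+\mat{Y}_j\mat{A})
\quad\text{for all positive semi-definite }\mat{A}.
\end{align*}
Section~\ref{sec:rank} proves the following.

\begin{theorem}
\label{thm:rank}
For every weight $\Phi$, the function $R_\Phi(n)$ is polynomially bounded if and only if $\Phi$ has finite width.
If $d=2$ and $\Phi$ has finite width $w\ge1$, then $R_\Phi(n)$ is $\Omega(n^{\lfloor w/20\rfloor})$ and $O(n^{2w+2})$.
\end{theorem}

\paragraph{\shP-hardness.}
For two broad families of constraints, Section~\ref{sec:shp} proves hardness in the classical sense.
A weight is \emph{multiplicative} if $\Phi(\emptyset)=1$ and $\Phi(H\cup H')=\Phi(H)\Phi(H')$ for vertex-disjoint $H$ and $H'$.

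\begin{theorem}
\label{thm:shp}
\textup{(a)} If $\Phi$ is multiplicative, then either $\Phi(H)=\lambda^{|H|}$ for some $\lambda$ and all $H$, or $\ZZ_\Phi$ is \shP-hard.

\textup{(b)} Let $\Phi$ be a property of graphs that is closed under subgraphs.
Then $\ZZ_\Phi$ is computable in polynomial time if $\Phi$ is a hub property, and is \shP-hard otherwise.
In particular, it is \shP-hard whenever all matchings are members and some graph is not.
\end{theorem}

This covers forests, for which \shP-hardness is due to~\cite{matsuoka2021}, although we do not control treewidth as that paper does.
It also covers matchings, planar graphs, bipartite graphs, graphs with all degrees even, and the random-cluster weights $q^{-\operatorname{rank}(H)}$ with $q\ne0,1$.

\begin{remark}
Theorem~\ref{thm:main} cannot be strengthened to \shP-hardness unless \shP\ has quasi-polynomial-time algorithms.
Let the members of $\Phi$ be the cliques on $s\ge3$ vertices with $2^s$ leaves attached to one vertex.
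Every member $H$ has $\Delta(H)=1$, so the width is infinite.
Yet on an $n$-vertex graph we can enumerate the cliques of size at most $\log_2n$ and handle the leaves as a cardinality constraint. This takes quasi-polynomial time.
\end{remark}

\paragraph{Approximation.}
A property is \emph{matroidal} if, for every $n$, its members contained in $K_n$ are the independent sets of a matroid.
The positive half of the next theorem is a consequence of the work of Chen and Liu~\cite{chen2026}. We add the converse.

\begin{theorem}
\label{thm:approx}
Let $\Phi$ be a polynomial-time decidable property with $\Phi(\emptyset)=1$ that is closed under subgraphs and disjoint unions.
If $\Phi$ is matroidal, then $\ZZ_\Phi$ has an FPRAS.
Otherwise, for every fixed positive integer $p$, it is \NP-hard to approximate $\ZZ_\Phi(\mat{A},G)$ within a factor of $2^{|G|^p}$.
\end{theorem}

It follows that forests are nearly alone among minor-closed constraints.
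A \emph{pseudoforest} is a graph with at most one cycle in each component.

\begin{corollary}
\label{cor:minor}
Let $\Phi$ be a property of graphs that is closed under minors and disjoint unions, holds for a single edge, and fails for some graph.
Then $\ZZ_\Phi$ has an FPRAS if the members are exactly the forests or exactly the pseudoforests.
In every other case, it is \NP-hard to approximate as in Theorem~\ref{thm:approx}.
\end{corollary}

The proofs appear in Sections~\ref{sec:approx} and~\ref{sec:minor}.
We do not classify approximability beyond these closure assumptions.
Nor do we classify constraints that refer to the vertices of $G$ left uncovered by $S$, such as being spanning.

\paragraph{Relation to Subgraph Counting.}
For $\mat{A}=\mat{I}$, the quantity $\ZZ^{(k)}_\Phi$ counts the $k$-edge subgraphs with property $\Phi$.
Curticapean, Dell, and Marx~\cite{curticapean2017} determined the parameterized complexity of such counts in terms of which coefficients vanish in the homomorphism basis.
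Roth, Schmitt, and Wellnitz~\cite{roth2021} made this explicit for several families of properties, including the minor-closed ones.

Our boundary is a different one. For example, all graphs of vertex cover number two are easy to count, but requiring in addition that they have no $4$-cycle does not give a hub property.
The splittings in Section~\ref{sec:width} are the \emph{fractures} of~\cite{roth2021}, and the idea of isolating one M\"obius coefficient by enlarging the host graph comes from~\cite{curticapean2017,roth2021}.
Theorem~\ref{thm:hub} is what turns a condition on coefficients into an explicit description valid for all properties.
It is in the spirit of the junta theorem of Nisan and Szegedy~\cite{nisan1994}, and its proof uses the symmetrization of Minsky and Papert~\cite{minsky1969}.

\section{Proof of Theorem~\ref{thm:width}}
\label{sec:width}

Suppose first that $\Phi$ has finite width $w$.
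Taking $X=V(S)$ in~\eqref{eq:inv} and exchanging sums gives
\begin{align}
\label{eq:alg}
\ZZ_\Phi(\mat{A},G)=\sum_{\substack{U\subseteq V(G)\\ |U|\le w}}\ \sum_{\substack{S\subseteq G\\ U\subseteq\In(S)}}\Delta(S\sh{U})\det(\mat{A}_S).
\end{align}
For fixed $U$, the \emph{profile} of $S$ is the vector $(s_T)_{T\subseteq U}$ with $s_T=|\{e\in S\mid e\cap U=T\}|$.
The profile determines whether $U\subseteq\In(S)$ and, if so, the isomorphism type of $S\sh{U}$.

\begin{framed}
\begin{center}\textbf{Algorithm for a weight of width $w$.}\end{center}
\begin{itemize}
\item \textbf{Step 1.} For each $U\subseteq V(G)$ with $|U|\le w$, introduce variables $z_T$ for $T\subseteq U$, and substitute $y_e=z_{e\cap U}$ into~\eqref{eq:gen}.
\item \textbf{Step 2.} Recover this polynomial by interpolation. The coefficient of $\prod_Tz_T^{s_T}$ is the sum of $\det(\mat{A}_S)$ over the sets $S$ with profile $(s_T)$.
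\item \textbf{Step 3.} For each profile that has a nonzero coefficient and makes every vertex of $U$ inner, build $S\sh{U}$. Compute $\Delta(S\sh{U})$ from at most $2^w$ values of $\Phi$.
\item \textbf{Step 4.} Output the sum~\eqref{eq:alg}.
\end{itemize}
\end{framed}

Each polynomial has at most $2^w$ variables and degree at most $|G|$, so the running time is polynomial.

We now prove hardness.
A \emph{splitting} $\sigma$ of $F$ at a set $C\subseteq V(F)$ assigns to each $v\in C$ a partition $\sigma_v$ of the edges containing $v$.
The $d$-graph $F^\sigma$ is obtained by replacing each $v\in C$ with one new vertex for each block of $\sigma_v$.
Define
\begin{align}
\label{eq:hat}
\widehat\Phi(F,C)=\sum_{\sigma}\Phi(F^\sigma)\prod_{v\in C}(-1)^{|\sigma_v|-1}(|\sigma_v|-1)!,
\end{align}
where the sum is over all splittings at $C$, and $|\sigma_v|$ is the number of blocks.
We call $(F,C)$ a \emph{witness} if $C\subseteq\In(F)$ and $\widehat\Phi(F,C)\ne0$.

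\begin{claim}
\label{claim:witness}
Let $W_1,\dots,W_N\subseteq V(H)$ be disjoint sets with union $W$.
For $J\subseteq[N]$, let $H_J$ be the result of shattering the vertices in $\bigcup_{j\in J}W_j$.
Suppose that
\begin{align}
\label{eq:alt}
\sum_{J\subseteq[N]}(-1)^{|J|}\Phi(H_J)\ne0.
\end{align}
For a splitting $\rho$ of $H$ at $W$, let $C(\rho)$ be the set of inner vertices of $H^\rho$ that arise from $W$.
Then $(H^\rho,C(\rho))$ is a witness with $|C(\rho)|\ge N$ for some $\rho$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:witness}]
Order the splittings at $W$ by refinement, finer ones being smaller. They form a product of partition lattices.
The refinements of $\rho$ correspond to the splittings of $H^\rho$ at $C(\rho)$, and the product in~\eqref{eq:hat} is the M\"obius function of this order.
Writing $a(\rho)=\widehat\Phi(H^\rho,C(\rho))$, M\"obius inversion gives $\Phi(H^\sigma)=\sum_{\rho\le\sigma}a(\rho)$.

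Let $J(\rho)$ be the set of indices $j$ such that all blocks of $\rho$ at vertices of $W_j$ are singletons.
Then $\Phi(H_J)$ is the sum of $a(\rho)$ over the $\rho$ with $J\subseteq J(\rho)$.
So the left side of~\eqref{eq:alt} is the sum of $a(\rho)$ over the $\rho$ with $J(\rho)=\emptyset$.
One of these terms is nonzero, and for that $\rho$ every $W_j$ contributes a vertex to $C(\rho)$.
\end{proof}

Let $m_r(B)$ denote the number of $r$-edge matchings in a bipartite graph $B$.

\begin{claim}
\label{claim:reduction}
Let $r\ge1$, let $F$ be a $d$-graph with $k$ edges, and let $C\subseteq\In(F)$ satisfy $|C|\ge5d^2r$.
Let $B$ be a bipartite graph.
Given an oracle for $\ZZ^{(k)}_\Phi$ on positive semi-definite $(0,1)$-matrices, we can compute
\begin{itemize}
\item[\textup{(a)}] $\widehat\Phi(F,C)\cdot r!\,m_r(B)$ in time $2^k\,\mathrm{poly}(k,|B|)$;
\item[\textup{(b)}] $\widehat\Phi(F,C)\cdot m_r(B)$ in time $\mathrm{poly}(k)$, if each side of $B$ has exactly $r$ vertices.
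\end{itemize}
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:reduction}]
\emph{Choosing $r$ vertices.}
For each $v\in C$, choose distinct edges $e_v,f_v$ containing $v$.
Say that distinct $v,v'\in C$ conflict if one of them lies in an edge chosen by the other, or if $\{f_v,f_{v'}\}=\{e_u,f_u\}$ for some $u\in C$.
There are at most $(2d+d^2)|C|\le2d^2|C|$ conflicting pairs.
By Tur\'an's bound, the greedy algorithm finds at least $|C|/(4d^2+1)\ge r$ vertices with no conflict among them.
Take $r$ of them, $v_1,\dots,v_r$, and write $e_i,f_i$ for their chosen edges. Then:
\begin{itemize}
\item[(i)] $e_i$ and $f_i$ contain no $v_j$ with $j\ne i$, so these $2r$ edges are distinct;
\item[(ii)] every vertex of $C$ lies in an edge other than $f_1,\dots,f_r$.
\end{itemize}

\emph{The instance.}
Give each $v_i$ a set $D_{v_i}$ of \emph{labels}.
In case (a), the labels are all edges of $B$. In case (b), they are the edges at the $i$-th left vertex of $B$.
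For every other $v\in C$, let $D_v$ consist of one dummy label.
For an integer $t\ge1$, construct $G_t$ as follows.
Over each $v\in C$ place the vertices $\{v\}\times D_v\times[t]$, and over each $v\in V(F)\setminus C$ place a single vertex.
Over each edge $e$ of $F$, place all $d$-sets that consist of one vertex over each $v\in e$.

Next, give each edge $g$ of $G_t$ a \emph{tag}.
If $g$ lies over $e_i$, its tag is the left endpoint of the label of its vertex over $v_i$.
If $g$ lies over $f_i$, its tag is the right endpoint of that label.
If $g$ lies over any other edge $e$, its tag is $e$ itself.
Put $A_{g,g'}=1$ if $g$ and $g'$ have the same tag, and $A_{g,g'}=0$ otherwise.
This matrix is a direct sum of all-one blocks, so it is positive semi-definite.
Moreover, $\det(\mat{A}_S)$ is $1$ if the tags in $S$ are distinct, and $0$ otherwise.

Call $S\subseteq G_t$ \emph{admissible} if it has $k$ edges with distinct tags.
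In case (a), we also require one edge over each edge of $F$.
Let $P(t)$ be the sum of $\Phi(S)$ over the admissible sets.
In case (b), $P(t)=\ZZ^{(k)}_\Phi(\mat{A},G_t)$.
In case (a), we get $P(t)$ from $2^k$ oracle calls by inclusion--exclusion, keeping for each $F'\subseteq F$ only the edges over $F'$.

In both cases, an admissible set has an edge over each edge of $F$ other than $f_1,\dots,f_r$.
In case (b) this holds because there are only $k$ tags, so all of them are used, and the $i$-th left vertex occurs as a tag only over $e_i$.

\emph{Extracting a coefficient.}
Forgetting the index in $[t]$ maps $G_t$ to $G_1$ and preserves tags.
It therefore maps an admissible set injectively onto an admissible set $S\subseteq G_1$.
Let $Q(S)$ be the set of vertices of $S$ that lie over $C$.
The admissible sets above $S$ arise by choosing an index in $[t]$ for every pair $(x,g)$ with $x\in Q(S)$ and $x\in g\in S$.
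Such a choice yields a copy of $S^\sigma$, where $\sigma_x$ groups the edges at $x$ by their index.
Hence $P(t)=\sum_SP_S(t)$, summed over the admissible $S\subseteq G_1$, where
\begin{align}
\label{eq:PS}
P_S(t)=\sum_{\sigma}\Phi(S^\sigma)\prod_{x\in Q(S)}t(t-1)\cdots(t-|\sigma_x|+1)
\end{align}
and $\sigma$ ranges over the splittings of $S$ at $Q(S)$.
This polynomial has degree at most $dk$ and is divisible by $t^{|Q(S)|}$.
By~\eqref{eq:hat}, its coefficient of $t^{|Q(S)|}$ is $\widehat\Phi(S,Q(S))$.

By (ii), an admissible $S$ has a vertex over every vertex of $C$, so $|Q(S)|\ge|C|$.
If equality holds, then $S$ has at most one vertex over each vertex of $F$, and hence at most one edge over each edge of $F$.
As $|S|=k$, it is then a copy of $F$, determined by one label for each $v_i$.
Such a copy is admissible exactly when the $r$ labels have distinct left endpoints and distinct right endpoints.
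There are $r!\,m_r(B)$ such choices in case (a), and $m_r(B)$ in case (b).
The required number is therefore the coefficient of $t^{|C|}$ in $P(t)$, which we interpolate from $P(1),\dots,P(dk+1)$.
\end{proof}

Suppose now that $\Phi$ has infinite width.
Computing $m_r(B)$ for bipartite $B$ is \shW-hard with parameter $r$~\cite{curticapean2014}.
Given $r$, search for a $d$-graph $H$ with $\Delta(H)\ne0$ and $|\In(H)|\ge5d^2r$.
Apply Claim~\ref{claim:witness} with the singletons of $\In(H)$ as the sets $W_j$. The left side of~\eqref{eq:alt} is then $\Delta(H)$.
So a further search finds a witness $(F,C)$ with $|C|\ge5d^2r$.
The time spent so far, and the number $k=|F|$, depend only on $r$.
Claim~\ref{claim:reduction}(a) now yields $m_r(B)$, which proves \shW-hardness.
\qed

\section{Proof of Theorem~\ref{thm:hub}}
\label{sec:hub}

Let $\Phi$ be a property of width at most $w\ge1$. Put $N=2w$ and $c=w(N+1)$.
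The idea is that a set of vertices meeting few edges of every class can be copied many times without changing the number of edges.
A $\{0,1\}$-valued polynomial of low degree cannot depend on the number of copies.

\begin{claim}
\label{claim:chain}
If $\Delta(F)\ne0$, then $\In(F)$ can be ordered so as to form a $c$-chain of $F$.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:chain}]
We have $|\In(F)|\le w\le c$.
Let $X$ be the vertex set of a longest $c$-chain of inner vertices, possibly empty.
Suppose for a contradiction that $L=\In(F)\setminus X$ is nonempty.
No vertex of $L$ is $c$-heavy over $X$.
So in an $X$-class with $s$ edges, fewer than $ws/c=s/(N+1)$ edges meet $L$.
Call the edges that avoid $L$ \emph{spare}. All vertices of a spare edge outside $X$ are leaves.

We construct a $d$-graph $H$ as follows.
Take $N$ copies of the set of edges that meet $L$, sharing the vertices in $X$ and otherwise disjoint.
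Then add spare edges until every $X$-class has the same size as in $F$. The bound above makes this possible.
For $L'\subseteq L$, let $L'_j$ be its $j$-th copy.
Every permutation of the $N$ copies is an automorphism of $H$ that fixes $X$ pointwise.
Shattering a copy of $L$ turns the edges of that copy into spare edges of the same classes.
Hence $H\sh{X\cup L_1}\cong F$, by an isomorphism that fixes $X$ and identifies $L_1$ with $L$.

There are $X'\subseteq X$ and $L'\subseteq L$ with $\Phi(F\sh{X'\cup L'})\ne\Phi(F\sh{X'})$.
Otherwise $\Phi(F\sh{U})$ would not depend on $U\cap L$, and $\Delta(F)$ would vanish.
For $J\subseteq[N]$, define
\begin{align*}
h(J)=\Phi\Bigl(H\Bigl\langle X'\cup\bigcup_{j\in J}L'_j\Bigr\rangle\Bigr).
\end{align*}
Then $h(\emptyset)\ne h(\{1\})$.
By~\eqref{eq:inv}, $h$ is a multilinear polynomial of degree at most $w$ in the indicator vector of $J$.
It is symmetric, so $h(J)=\sum_{i\le w}b_i\binom{|J|}{i}$ for some numbers $b_i$.
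Thus $h(J)=p(|J|)$ for a univariate polynomial $p$ of degree at most $w$.
Since $\Phi$ is a property, $p(p-1)$ vanishes at the $2w+1$ points $0,1,\dots,N$.
Its degree is at most $2w$, so it is zero and $p$ is constant. This contradicts $p(0)\ne p(1)$.
\end{proof}

Now let $H$ be arbitrary, and let $U\subseteq\In(H)$ satisfy $\Delta(H\sh{U})\ne0$.
By Claim~\ref{claim:chain}, $U$ can be ordered as a $c$-chain of $H\sh{U}$.
Whether a sequence is a $c$-chain depends only on the number of edges and on which edges contain its vertices.
So this ordering is also a $c$-chain of $H$, and $U\subseteq\Hub_c(H)$.
Consequently, the right side of~\eqref{eq:inv} is the same for $X=V(H)$ and for $X=\Hub_c(H)$.
This says that $\Phi(H)=\Phi(H\sh{\Hub_c(H)})$.

Conversely, let $\Phi$ be a hub property with constant $c$.
Fix $H$, and identify the edges of each $H\sh{X}$ with those of $H$.
Every vertex of $H\sh{X}$ is one of the following \emph{potential vertices}:
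\begin{itemize}
\item a vertex $v\in V(H)$, which is present exactly when $v\in X$;
\item a leaf $(v,e)$ with $v\in e\in H$, which is present exactly when $v\notin X$.
\end{itemize}
A potential vertex lies in the same edges whenever it is present.

Let $\mathcal{K}$ be the set of sequences that are a $c$-chain of $H\sh{X}$ for at least one $X$.
A sequence $K\in\mathcal{K}$ is a $c$-chain of $H\sh{X}$ exactly when all its vertices are present.
The indicator $\pi_K(X)$ of this event is a polynomial of degree at most $c$ in the indicator vector of $X$.

The set $\mathcal{P}(X)=\{K\in\mathcal{K}\mid\pi_K(X)=1\}$ has at most $M_c$ elements by~\eqref{eq:M}.
It determines the hubs of $H\sh{X}$ and the edges containing each of them, and hence it determines $\Phi(H\sh{X})$.
So $\Phi(H\sh{X})=\gamma(\mathcal{P}(X))$ for some function $\gamma$ on the subsets of $\mathcal{K}$.
Write $\gamma(\mathcal{P})=\sum_{\mathcal{Q}\subseteq\mathcal{P}}\tilde\gamma(\mathcal{Q})$ by inclusion--exclusion. Then
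\begin{align*}
\Phi(H\sh{X})=\sum_{\mathcal{Q}\subseteq\mathcal{K},\ |\mathcal{Q}|\le M_c}\tilde\gamma(\mathcal{Q})\prod_{K\in\mathcal{Q}}\pi_K(X).
\end{align*}
The degree is at most $cM_c$ for every $H$, so the width is at most $cM_c$.
\qed

\section{Proof of Theorem~\ref{thm:rank}}
\label{sec:rank}

For finite width $w$, the algorithm of Section~\ref{sec:width} expresses $\ZZ_\Phi(\mat{A},K_n)$ as a linear combination of polynomially many values of~\eqref{eq:gen}.
The coefficients do not depend on $\mat{A}$.
If $d=2$, there are $O(n^w)$ sets $U$.
The degree in $z_T$ is at most $n^2$, $n$, $1$ or $0$ according as $|T|$ is $0$, $1$, $2$ or larger.
So $O(n^{2w+2})$ values suffice.

For the lower bounds, we show that $R_\Phi(n)=\Omega(n^r)$ if the width is at least $5d^2r$ and $r\ge1$.
This suffices, since $R_\Phi(n)\ge1$ for large $n$ when $\Phi$ is not identically zero.
By Claim~\ref{claim:witness}, there is a witness $(F,C)$ with $|C|\ge5d^2r$. Let $k=|F|$.
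Construct $G_t$ as in Claim~\ref{claim:reduction}, but with $D_{v_i}=[\ell]$ for all $i$.
We can choose $\ell=\Omega(n)$ so that $G_1\subseteq\dots\subseteq G_{dk+1}\subseteq K_n$.

For $x,y\in[\ell]^r$, let $S(x,y)\subseteq G_1$ have one edge over each edge of $F$, chosen as follows.
The edge over $f_i$ uses the label $y_i$ at $v_i$, and the edges over all other edges containing $v_i$ use the label $x_i$.
This set has $|C|$ vertices over $C$ if $x=y$, and more otherwise.
By~\eqref{eq:PS}, the coefficients of $t^{|C|}$ in the polynomials $P_{S(x,y)}(t)$ form the matrix $\widehat\Phi(F,C)\,\mat{I}$, which has rank $\ell^r$.

Take a representation with $R=R_\Phi(n)$ terms.
Restricting it to diagonal $\mat{A}$ and comparing coefficients gives
\begin{align*}
\Phi(S)=\sum_{j=1}^{R}a_j\prod_{g\in S}(\mat{Y}_j)_{g,g}\qquad\text{for all }S\subseteq K_n.
\end{align*}
Fix $t\le dk+1$ and an index in $[t]$ for every pair $(v,e)$ with $v\in C$ and $v\in e\in F$.
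These indices lift each $S(x,y)$ to a set $S'(x,y)\subseteq G_t$.
By (i), the edges of $S'(x,y)$ over $f_1,\dots,f_r$ depend only on $y$. The other edges depend only on $x$.
So the matrix with entries $\Phi(S'(x,y))$ has rank at most $R$.

The value $P_{S(x,y)}(t)$ is the sum of $\Phi(S'(x,y))$ over all choices of indices.
By interpolation in $t$, the matrix $\widehat\Phi(F,C)\,\mat{I}$ is a linear combination of matrices of rank at most $R$, and their number depends only on $F$.
Hence $\ell^r=O(R)$.
\qed

\section{Proof of Theorem~\ref{thm:shp}}
\label{sec:shp}

For a $d$-graph $H$ and a set $W\subseteq V(H)$, let $H^{[N]}$ be the union of $N$ copies of $H$ that share the vertices outside $W$ and are otherwise disjoint.
Let $W_1,\dots,W_N$ be the copies of $W$.

\begin{claim}
\label{claim:pump}
Suppose that, for some fixed $H$ and $W$, condition~\eqref{eq:alt} holds for $H^{[N]}$ and $W_1,\dots,W_N$ for every $N\ge1$.
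Then $\ZZ_\Phi$ is \shP-hard.
\end{claim}

\begin{proof}[Proof of Claim~\ref{claim:pump}]
We reduce from counting the perfect matchings of a bipartite graph $B$ with $r$ vertices on each side, which is \shP-hard~\cite{valiant1979}.
Put $N=5d^2r$.
Each $W_j$ has a constant number of splittings, and the copies are interchangeable.
So we can list in polynomial time, up to isomorphism, all pairs $(F,C)=((H^{[N]})^\rho,C(\rho))$ with $|C|\ge N$.
One of them is a witness by Claim~\ref{claim:witness}.
Applying Claim~\ref{claim:reduction}(b) to a graph of $r$ disjoint edges gives $\widehat\Phi(F,C)$ for each pair, so we can identify a witness.
One more application gives $m_r(B)$.
\end{proof}

For (a), let $\lambda$ be the weight of a single edge, and suppose that $\Phi(H)\ne\lambda^{|H|}$.
Take $W=V(H)$.
By multiplicativity, the left side of~\eqref{eq:alt} equals $(\Phi(H)-\lambda^{|H|})^N\ne0$, so Claim~\ref{claim:pump} applies.

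For (b), we may assume that $\Phi$ is not constant.
Suppose first that all matchings are members. Take a non-member $H$ and $W=V(H)$.
Only the term $J=[N]$ of~\eqref{eq:alt} is nonzero, so $\ZZ_\Phi$ is \shP-hard.
Also, $\Phi$ is not a hub property: for any $c$ and large $N$, neither $H^{[N]}$ nor a matching of the same size has a hub.

Otherwise, the members have bounded matching number, so all of them have vertex covers of size at most some constant $\tau$.
The minimal non-members have vertex covers of size at most $\tau+1$.
A graph with such a cover is described by the graph induced on the cover and the number of outside vertices with each neighborhood.
By Dickson's lemma, there are only finitely many minimal non-members.
Let $h\ge2$ bound their numbers of vertices.
In particular, $\Phi$ is decidable in polynomial time, and Theorem~\ref{thm:main} handles the case of a hub property.

Assume that $\Phi$ is not a hub property, and put $D=\tau+h2^\tau$.
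We first observe that we may attach any number of leaves to a vertex $x$ of degree at least $D$ in a member, and obtain a member.
Indeed, outside a cover of size at most $\tau$, the vertex $x$ has $h$ neighbors with the same neighborhood.
Adding more vertices with that neighborhood creates no minimal non-member, because such a subgraph uses at most $h$ of them.
Deleting edges then turns the new vertices into leaves at $x$.

By Theorem~\ref{thm:hub}, there is a graph $F$ with $\Delta(F)\ne0$ and $|\In(F)|>\tau(D+1)$.
Some shattering of $F$ is a member, so $F$ has a vertex cover $Y$ with $|Y|\le\tau$.
At most $\tau(D+1)$ vertices lie in $Y$ or are adjacent to a vertex of $Y$ of degree less than $D$.
So there is an inner vertex $u\notin Y$ whose neighbors all have degree at least $D$.
Since $\Delta(F)\ne0$, there is a set $U\ni u$ such that exactly one of
\begin{align*}
H=F\sh{U}\quad\text{and}\quad H'=F\sh{U\setminus\{u\}}
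\end{align*}
is a member.

Every neighbor of $u$ belongs to $U$.
Otherwise, its at least $D-\tau>\tau$ edges to vertices outside $Y$ would form a matching in both $H$ and $H'$, and neither would be a member.
The neighbors of $u$ therefore have degree at least $D$ in both graphs.

Now $H'$ is a subgraph of the graph obtained from $H$ by attaching a leaf to each neighbor of $u$.
If $H$ were a member, our observation would make $H'$ a member too.
So $H'$ is a member and $H$ is not.
Take $W=\{u\}$.
Shattering all copies of $u$ in $H^{[N]}$ gives $H'$ with additional leaves at the neighbors of $u$, which is a member.
If any copy is left intact, the graph contains $H$ and is not a member.
Again only one term of~\eqref{eq:alt} is nonzero, and Claim~\ref{claim:pump} applies.
\qed

\section{Proof of Theorem~\ref{thm:approx}}
\label{sec:approx}

Chen and Liu~\cite[Theorem 1.6 and Corollary C.13]{chen2026} give an FPRAS for the sum of $\det(\mat{A}_S)$ over the bases $S$ of a matroid given by an independence oracle.
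Suppose that $\Phi$ is matroidal.
For each $k$ up to the rank of $G$, the value $\ZZ^{(k)}_\Phi$ is such a sum for the truncation to rank $k$, and it is zero for larger $k$.
Amplifying the success probabilities and adding the estimates gives an FPRAS for $\ZZ_\Phi$.

Suppose that $\Phi$ is not matroidal.
Then there are members $I,J$ with $|J|=|I|+1$ such that no edge of $J\setminus I$ can be added to $I$.
Choose them with $|I\setminus J|$ as small as possible, and take $a\in I\setminus J$.
If $|I\setminus J|\ge2$, minimality lets us augment $I\setminus\{a\}$ twice from $J$.
The result, in place of $J$, is a counterexample with $|I\setminus J|=1$.
So $|I\setminus J|=1$.
Thus there are a set $K$ and three further edges $a,b,b'$ such that $K\cup\{a\}$ and $K\cup\{b,b'\}$ are members, while $K\cup\{a,b\}$ and $K\cup\{a,b'\}$ are not.

Satisfiability is \NP-hard when every variable occurs at most three times~\cite{tovey1984}.
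After eliminating pure literals and negating variables, we may assume that each variable occurs once negatively and once or twice positively.
Let $G$ consist of vertex-disjoint copies of $K\cup\{a,b,b'\}$, one for each variable.
Tag $a$ with the clause of the negative occurrence, and tag $b$ and $b'$ with the clauses of the positive occurrences, deleting $b'$ if it is not needed.
Give each remaining edge its own tag.
Define $\mat{A}$ from the tags as in Claim~\ref{claim:reduction}, and let $k$ be the number of tags.

A $k$-edge set with distinct tags contains every copy of $K$ and one occurrence from each clause.
By the two closure assumptions, it is a member if and only if it never selects opposite occurrences of a variable.
Such a member therefore exists if and only if the formula is satisfiable.

Put $m=|G|$ and $x=2^{2m^p+m+1}$.
If the formula is satisfiable, then $\ZZ_\Phi(x\mat{A},G)\ge x^k$.
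Otherwise, $\ZZ_\Phi(x\mat{A},G)\le2^mx^{k-1}$.
An approximation within a factor of $2^{m^p}$ distinguishes the two cases.
\qed

\section{Proof of Corollary~\ref{cor:minor}}
\label{sec:minor}

Forests and pseudoforests are the independent sets of graphic and bicircular matroids, respectively.
The hardness proof above did not use decidability, so it remains to show that no other $\Phi$ in the corollary is matroidal.
This is close to a theorem of Sim\~oes-Pereira~\cite{simoes1972}, and we give a direct argument.

Suppose that $\Phi$ is matroidal.
Its circuits are the minimal non-members. Let $\delta$ be the least vertex degree that occurs in a circuit.

Suppose that $\delta\ge3$.
A complete graph with every edge subdivided has no subgraph of minimum degree three, so it is a member.
By closure under minors every graph is a member, a contradiction.

Suppose that $\delta=1$, and let $v$ be a leaf of a circuit $H$, with neighbor $u$.
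Then $H-v$ spans every edge from $u$ to a new vertex, so stars have bounded rank.
Hence a star with $s+1$ edges is a circuit for some $s\ge1$, and any $s$ edges at a vertex span all edges at that vertex.
It follows that $K_{s+1}$ spans every edge that meets it, and then every edge of $K_n$.
This bounds the rank of $K_n$, although all matchings are members, a contradiction.

Thus $\delta=2$, and all forests are members.
Using a circuit with a vertex of degree two, we see that for large $n$, the graph $K_n$ and one edge to a new vertex span $K_{n+1}$.
So $K_n$ has rank at most $n+O(1)$.
Disjoint copies of a member with more edges than vertices would violate this bound.
Hence every member is a pseudoforest.

If no cycle is a member, the members are the forests.
If every cycle is a member, the members are the pseudoforests, because a subgraph of a pseudoforest with minimum degree two is a disjoint union of cycles.
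In the remaining case, closure under minors shows that the triangle is a member, while the cycles of lengths $\ell$ and $\ell+1$ are circuits for some $\ell\ge4$.
Add to the longer cycle a chord that cuts off a triangle. The resulting graph is the union of these two circuits.
Delete an edge common to both.
By circuit elimination, what remains contains a circuit.
But its only subgraph of minimum degree two is the triangle, a contradiction.
\qed

\begin{thebibliography}{15}

\bibitem{celis2017}
L.~E. Celis, A.~Deshpande, T.~Kathuria, D.~Straszak, and N.~K. Vishnoi.
On the complexity of constrained determinantal point processes.
In \emph{APPROX/RANDOM}, pages 36:1--36:22, 2017.

\bibitem{chen2026}
X.~Chen and K.~Liu.
An FPRAS for counting common bases of two matroids.
arXiv:2610.06724, 2026.

\bibitem{curticapean2017}
R.~Curticapean, H.~Dell, and D.~Marx.
Homomorphisms are a good basis for counting small subgraphs.
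In \emph{STOC}, pages 210--223, 2017.

\bibitem{curticapean2014}
R.~Curticapean and D.~Marx.
Complexity of counting subgraphs: Only the boundedness of the vertex-cover number counts.
In \emph{FOCS}, pages 130--139, 2014.

\bibitem{flum2004}
J.~Flum and M.~Grohe.
The parameterized complexity of counting problems.
\emph{SIAM J. Comput.}, 33(4):892--922, 2004.

\bibitem{kulesza2011}
A.~Kulesza and B.~Taskar.
$k$-DPPs: Fixed-size determinantal point processes.
In \emph{ICML}, pages 1193--1200, 2011.

\bibitem{kulesza2012}
A.~Kulesza and B.~Taskar.
Determinantal point processes for machine learning.
\emph{Found. Trends Mach. Learn.}, 5(2--3):123--286, 2012.

\bibitem{macchi1975}
O.~Macchi.
The coincidence approach to stochastic point processes.
\emph{Adv. Appl. Probab.}, 7(1):83--122, 1975.

\bibitem{matsuoka2021}
T.~Matsuoka and N.~Ohsaka.
Spanning tree constrained determinantal point processes are hard to (approximately) evaluate.
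\emph{Oper. Res. Lett.}, 49(3), 2021.

\bibitem{minsky1969}
M.~Minsky and S.~Papert.
\emph{Perceptrons}.
MIT Press, 1969.

\bibitem{nisan1994}
N.~Nisan and M.~Szegedy.
On the degree of Boolean functions as real polynomials.
\emph{Comput. Complex.}, 4:301--313, 1994.

\bibitem{roth2021}
M.~Roth, J.~Schmitt, and P.~Wellnitz.
Detecting and counting small subgraphs, and evaluating a parameterized Tutte polynomial: Lower bounds via toroidal grids and Cayley graph expanders.
In \emph{ICALP}, 2021. arXiv:2011.03433.

\bibitem{simoes1972}
J.~M.~S. Sim\~oes-Pereira.
On subgraphs as matroid cells.
\emph{Math. Z.}, 127:315--322, 1972.

\bibitem{tovey1984}
C.~A. Tovey.
A simplified NP-complete satisfiability problem.
\emph{Discrete Appl. Math.}, 8(1):85--89, 1984.

\bibitem{valiant1979}
L.~G. Valiant.
The complexity of computing the permanent.
\emph{Theor. Comput. Sci.}, 8(2):189--201, 1979.

\end{thebibliography}

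\end{document}
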